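# Singular Values of Time-Aliased Hankel Matrices of Linear Time-Periodic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace identification with periodic inputs selects the model order from the singular values of a time-aliased block-Hankel matrix. This paper relates these values to the true Hankel singular values of a stable linear time-periodic system with a nuclear Hankel operator. No stability margin is assumed. Aliasing never increases a tail sum of singular values if the row and column windows, rounded up to whole system periods, each cover at most half of the input period. For every other admissible choice of windows, a multivariable counterexample exists. For windows of at most a quarter of the input period, a stronger inequality is proved, with an optimal constant when the windows are equal. For real finite-order systems and windows that are exactly half of an input period containing an even number of system periods, the closure of the set of possible pairs of spectra is determined. A sharp bound on the aliasing error and a one-sided order selection rule are also obtained.

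**Index Terms.** Subspace methods, time-varying systems, Hankel singular values, majorization.

## I. Introduction

Periodic excitation of a linear time-periodic (LTP) system [1] reveals a folded version of its impulse response, in which coefficients one input period apart are added together. Yin, Iannelli, and Smith [2] showed that the block-Hankel matrix of this time-aliased response factors through the state space. They used this to extend the subspace method of [3] from linear time-invariant (LTI) to LTP systems. The factorization explains the rank of the matrix. In practice, however, the order is chosen from its singular values, or by penalizing their sum [4]. The quantities that govern low-order approximation are different ones, namely the Hankel singular values of the system [5].

This paper asks how the two sets of singular values are related. In particular, can aliasing make a system that is nearly of low order appear to be of high order? An additive perturbation argument does not settle this. When a mode is slow compared with the input period, the aliasing error can be as large as the first Hankel singular value, whereas order selection depends on the small ones.

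Several earlier results bear on the question. For nuclear LTI systems, the aliased matrix converges to the Hankel operator under growth conditions on its size [6]. The finite-sample analyses [7], [8] concern the frequency response and use prior bounds on the decay of the impulse response. In [9], the singular values of a finite Hankel matrix are compared with the Fourier coefficients of its own entries. Without a decay bound, the $L_\infty$ estimate of [5] implies that a *single* aliased singular value of an LTI system is at most the corresponding tail sum of Hankel singular values, if the two windows together fit in one input period. For scalar LTI systems, nuclear norm bounds with unspecified constants follow from the atomic decomposition in [10]. Finally, tail sums are known to decrease under the partial trace of a *positive semidefinite* matrix with Hermitian blocks [11], [12]. Hankel operators of LTP systems are in general neither positive nor symmetric.

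The contribution of the paper is a set of comparisons that hold for a finite input period and do not depend on the pole locations. Let the input period contain $N$ system periods, and let the row and column windows cover $a$ and $b$ system periods after rounding up. First, every tail sum of aliased singular values is bounded by the true tail sum, for all multivariable systems, if and only if $\max(a,b)\le N/2$. Second, if $N\ge4\max(a,b)-2$, a sum of consecutive singular values grows by at most $(a+b)/N$ times the sum of the Hankel singular values *that follow them*. This constant is optimal for $a=b$. Third, for even $N$ and windows of exactly half the input period, the aliased matrix of a real finite-order system is a sum of rank-one matrices whose norms equal the Hankel singular values. This determines the possible pairs of spectra up to closure. Finally, the aliasing error is bounded with the optimal constant $2\sqrt{ab}/N$, and convergence to the Hankel operator is shown to need no growth condition.

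The main tool is a tensor factorization of the aliasing map by anticommuting matrices. The use of such matrices to cancel symmetric blocks is due to Bourin, Lee, and Lin [12]. Here it is applied with weights and without positivity.

## II. Problem Statement

Consider a real, strictly causal system with impulse response $g^t_\rho\in\mathbb R^{n_y\times n_u}$,

$$
y(t)=\sum_{\rho\ge1}g^t_\rho\,u(t-\rho),\qquad g^{t+P}_\rho=g^t_\rho .
$$

For a $P$-periodic state-space model, $g^t_\rho=C_tA_{t-1}\cdots A_{t-\rho+1}B_{t-\rho}$. Fix a tag time $\tau$. The Hankel operator at $\tau$ is

$$
\Gamma=\big[g^{\tau+\alpha}_{\alpha+\beta+1}\big]_{\alpha,\beta\ge0},
$$

acting on square-summable sequences. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ are the Hankel singular values. Its rank is called the order.

Steady-state experiments with inputs of period $NP$ give access to $h^t_\rho=\sum_{\nu\ge0}g^t_{\rho+\nu NP}$ for $1\le\rho\le NP$. The following problem is studied.

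**Given:** the aliased Hankel matrix of [2],

$$
H=\big[h^{\tau+\alpha}_{\alpha+\beta+1}\big]_{0\le\alpha<q,\ 0\le\beta<r},
$$

with singular values $s_1\ge s_2\ge\cdots$ and window lengths $a=\lceil q/P\rceil$, $b=\lceil r/P\rceil$.

**Assumptions:** 1) $\sum_\rho\|g^t_\rho\|<\infty$ for all $t$, and $\sum_i\sigma_i<\infty$; 2) the windows are admissible, i.e., $q+r-1\le NP$, so that $a,b\le N$.

**Objective:** find the relations between $(s_i)$ and $(\sigma_i)$ that hold for all such systems.

Assumption 1 holds for every stable state-space model and also allows infinite order. Both assumptions are in force throughout. Claims of optimality refer to the class of systems with arbitrary $n_u$ and $n_y$.

For a matrix or nuclear operator $M$ with singular values $s_i(M)$, padded with zeros, write

$$
\|M\|_{(p)}=\sum_{i\le p}s_i(M),\qquad T_k(M)=\sum_{i>k}s_i(M),\qquad \|M\|_*=T_0(M).
$$

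The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $x_+=\max(x,0)$. Standard singular value inequalities are taken from [13]. In particular, passing to a submatrix increases no singular value, and $s_{k+i}(M+M')\le s_i(M)$ if $\operatorname{rank}M'\le k$.

## III. Tensor Factorization of Time Aliasing

Let $E_i$ select the $q$ block rows of $\Gamma$ starting at index $iP$. Let $F_j^*$ select the $r$ block columns starting at $jP$. By periodicity, the resulting submatrix depends only on $i+j$:

$$
E_i\Gamma F_j^*=\Gamma_{i+j},\qquad
\Gamma_m=\big[g^{\tau+\alpha}_{\alpha+\beta+1+mP}\big]_{\alpha<q,\ \beta<r}.
\tag{1}
$$

Thus $\Gamma_0$ is the unaliased Hankel matrix, and

$$
H=\sum_{\nu\ge0}\Gamma_{\nu N}.
\tag{2}
$$

A term of (2) can be read from any position on an antidiagonal of $\Gamma$. To use this freedom, let $X=[X_{ij}]_{i,j\ge0}$ be symmetric with nonnegative entries, and define

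$$
H_X=\sum_{i,j}X_{ij}\Gamma_{i+j},\qquad
w_i=\sum_jX_{ij},\qquad
\mu_c=\sup_{i\ge0}\,(w_i+\cdots+w_{i+c-1}).
$$

**Lemma 1.** *Let $X$ have finitely many nonzero entries.*

1) *For all $k\ge0$, $\;T_k(H_X)\le\sqrt{\mu_a\mu_b}\;T_k(\Gamma)$.*

2) *Suppose that $w_i=0$ for $i<\max(a,b)$ and that $\mu_a,\mu_b\le1$. Then, for all $0\le k<l$,*

$$
\sum_{i=k+1}^{l}s_i(\Gamma_0+H_X)\le\sum_{i=k+1}^{l}\sigma_i+\frac{\mu_a+\mu_b}{2}\sum_{i>l}\sigma_i .
$$

*Proof.* Restrict $i,j$ to a finite set that contains $0$ and all indices of nonzero rows of $X$. For each ordered pair $(i,j)$, take a Hermitian $D\times D$ matrix $\gamma_{ij}$ such that $\gamma_{ij}^2=I$ and distinct matrices anticommute. Tensor products of Pauli matrices provide such a family for some $D$ [12]. For linear combinations $Z=\sum_e z_e\gamma_e$ and $Z'=\sum_ez'_e\gamma_e$,

$$
ZZ'+Z'Z=2\Big(\sum_ez_ez'_e\Big)I,\qquad \operatorname{tr}(Z^*Z')=D\sum_e\bar z_ez'_e .
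$$

Let $\omega=(1+\sqrt{-1})/2$ and set

$$
Z_i=\sum_j\sqrt{X_{ij}}\,\big(\omega\gamma_{ij}+\bar\omega\gamma_{ji}\big).
$$

Since $\omega+\bar\omega=1$, $2|\omega|^2=1$, and $\omega^2+\bar\omega^2=0$, we have

$$
Z_iZ_j+Z_jZ_i=2X_{ij}I,\qquad \operatorname{tr}(Z_i^*Z_j)=D\,w_i\,\delta_{ij}.
\tag{3}
$$

Define $L=\sum_iZ_i\otimes E_i$ and $R=\sum_jZ_j^*\otimes F_j$. By (1) and (3),

$$
L(I_D\otimes\Gamma)R^*=\sum_{i,j}Z_iZ_j\otimes\Gamma_{i+j}=I_D\otimes H_X .
\tag{4}
$$

Let $\Gamma=\sum_i\sigma_i\phi_i\psi_i^*$ be a singular value decomposition, and let $\Delta=\sum_{i>k}\sigma_i\phi_i\psi_i^*$. Replacing $\Gamma$ by $\Delta$ changes (4) by a matrix of rank at most $Dk$. Each singular value of $H_X$ occurs $D$ times in (4). Hence, for every $p\ge1$,

$$
D\sum_{i=k+1}^{k+p}s_i(H_X)\le\big\|L(I_D\otimes\Delta)R^*\big\|_{(Dp)} .
\tag{5}
$$

*Part 1.* Each block row is selected by $E_i$ for at most $a$ consecutive values of $i$. Therefore (3) gives, for every sequence $\phi$,

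$$
\|L(I_D\otimes\phi)\|_F^2=D\sum_iw_i\|E_i\phi\|^2\le D\mu_a\|\phi\|^2 .
\tag{6}
$$

The same holds for $R$ with $\mu_b$. Since $\|MM'\|_*\le\|M\|_F\|M'\|_F$, it follows that

$$
\|L(I_D\otimes\phi_i\psi_i^*)R^*\|_*\le D\sqrt{\mu_a\mu_b}.
$$

Summing with the weights $\sigma_i$, $i>k$, and taking $p$ large in (5) proves part 1.

*Part 2.* Row and column $0$ of $X$ vanish. Apply the construction with $X_{00}$ changed to $1$. Then $Z_0=\gamma_{00}$ is unitary, the other $Z_i$ are unchanged, and (5) holds with $\Gamma_0+H_X$ on the left. The symbols $\mu_a,\mu_b$ keep their original values. Let $p=l-k$ and

$$
\Phi_m=[\phi_{k+1}\ \cdots\ \phi_{k+m}],\qquad \Psi_m=[\psi_{k+1}\ \cdots\ \psi_{k+m}].
$$

We first show that every orthogonal projection $\Pi$ of rank at most $Dp$ satisfies

$$
D^{-1}\|\Pi L(I_D\otimes\Phi_m)\|_F^2\le\min(m,p)+\mu_a(m-p)_+ .
\tag{7}
$$

Equip the complex $Dqn_y\times D$ matrices with the inner product $D^{-1}\operatorname{tr}(Y^*Y')$. Left multiplication by $\Pi$ is an orthogonal projection $\tilde\Pi$ on this space. Define a map $S=S_0+S_1$ into this space by

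$$
S\phi=L(I_D\otimes\phi),\qquad S_0\phi=Z_0\otimes E_0\phi,\qquad S_1\phi=\sum_{i\ge a}Z_i\otimes E_i\phi .
$$

The map $S_0$ is a partial isometry, so $Q=S_0S_0^*$ is an orthogonal projection. By (3) the ranges of $S_0$ and $S_1$ are orthogonal, and by (6) $\|S_1\|^2\le\mu_a$. Moreover $S_0S_1^*=0$, because $E_0E_i^*=0$ for $i\ge a$. Consequently,

$$
SS^*=Q+S_1S_1^*\preceq\mu_aI+(1-\mu_a)Q .
$$

The operator $\tilde\Pi Q\tilde\Pi$ is a positive contraction with trace

$$
D^{-1}\|\Pi(Z_0\otimes I)\|_F^2=D^{-1}\operatorname{rank}\Pi\le p .
$$

The left side of (7) equals $\sum_{i=k+1}^{k+m}\|\tilde\Pi S\phi_i\|^2$. By Ky Fan's maximum principle, it is at most

$$
\|S^*\tilde\Pi S\|_{(m)}=\|\tilde\Pi SS^*\tilde\Pi\|_{(m)}\le\mu_am+(1-\mu_a)\min(m,p).
$$

This proves (7). The same bound holds for $R$ and $\Psi_m$ with $\mu_b$.

Now let $M_m=L(I_D\otimes\Phi_m\Psi_m^*)R^*$. Let $\Pi$ and $\Pi'$ project onto its leading $Dp$ left and right singular vectors, or onto all of them if there are fewer. By (7) and the arithmetic-geometric mean inequality,

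$$
\begin{aligned}
\|M_m\|_{(Dp)}&\le\|\Pi L(I_D\otimes\Phi_m)\|_F\,\|\Pi'R(I_D\otimes\Psi_m)\|_F\\
&\le D\Big[\min(m,p)+\frac{\mu_a+\mu_b}{2}(m-p)_+\Big].
\end{aligned}
$$

With $d_m=\sigma_{k+m}-\sigma_{k+m+1}\ge0$, we have $\Delta=\sum_{m\ge1}d_m\Phi_m\Psi_m^*$ in nuclear norm. Also,

$$
\sum_md_m\min(m,p)=\sum_{i=k+1}^l\sigma_i,\qquad \sum_md_m(m-p)_+=\sum_{i>l}\sigma_i .
$$

The triangle inequality in (5) now gives part 2. ∎

Two choices of weights will be used. One is concentrated at the center of each antidiagonal, and the other is spread evenly over the rows.

**Lemma 2.** *There exist symmetric nonnegative matrices $X'$ and $X''$ such that:*

1) *$H_{X'}=H$, and $\mu_c\le\lceil 2c/N\rceil$ for $1\le c\le N$;*

2) *$H_{X''}=H-\Gamma_0$, $\mu_c\le2c/N$ for all $c$, and $w_i=0$ for $i\le(N-2)/4$.*

*Lemma 1 remains valid for both matrices.*

*Proof.* For each $\nu\ge0$, place mass $1/2$ at $(\lfloor\nu N/2\rfloor,\lceil\nu N/2\rceil)$ and mass $1/2$ at the transposed position, adding the masses if the positions coincide. This defines $X'$, and $H_{X'}=H$ by (2). Rows used by different values of $\nu$ are at least $\lfloor N/2\rfloor$ apart, so $\mu_c\le1$ for $c\le N/2$. Increasing $\nu$ by two shifts the rows by $N$, so $\mu_N\le2$.

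For $\nu\ge1$, let $J_\nu=[\nu N/2-N/4,\ \nu N/2+N/4]$. Set

$$
X''_{ij}=\frac2N\,\operatorname{length}\big([i-\tfrac12,i+\tfrac12]\cap J_\nu\big)\quad\text{if } i+j=\nu N,
$$

and set all other entries to zero. Reflection about $\nu N/2$ shows that $X''$ is symmetric. Each of these antidiagonals sums to one, because $J_\nu\subset[0,\nu N]$ has length $N/2$. The intervals $J_\nu$ tile $[N/4,\infty)$. Hence $w_i\le2/N$, and $w_i=0$ if $i+1/2\le N/4$.

Finally, apply Lemma 1 to the part of either matrix with $i+j\le\nu N$, and let $\nu\to\infty$. Truncation increases no row sum, and (2) converges by Assumption 1. ∎

## IV. Singular Values of the Aliased Hankel Matrix

Each upper bound in this section is accompanied by a construction showing its limits. The systems used for this purpose are introduced first.

### A. Test systems

A stable LTI triple $(A,B,C)$ defines an LTP system of any period $P$ as follows. Take $A_{\tau-1}=A$, $B_{\tau-1}=B$, and $C_\tau=C$. At the remaining phases, take $A_t=I$, $B_t=0$, and $C_t=0$. After zero rows and columns are deleted,

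$$
\Gamma=\big[CA^{i+j}B\big]_{i,j\ge0},\qquad
H=\big[CA^{i+j}(I-A^N)^{-1}B\big]_{i<a,\ j<b}.
\tag{8}
$$

It is therefore enough to specify $(A,B,C)$. The next lemma uses widely separated real poles, a familiar device for testing model reduction bounds [14].

**Lemma 3.** *Let $v_1,\dots,v_n>0$, and let $\xi_i\in\mathbb R^{n_y}$ and $\zeta_i\in\mathbb R^{n_u}$ be unit vectors. There is a sequence of stable systems of order $n$ along which the nonzero Hankel singular values tend to the $v_i$, $\Gamma_0$ tends to zero, and the singular values of $H$ tend to those of*

$$
\frac{2\sqrt{ab}}{N}\sum_{i=1}^nv_i\,\xi_i\zeta_i^\top .
$$

*Proof.* For $0<\eta<1$, let $\lambda_i=1-\eta^i$ and $A=\operatorname{diag}(\lambda_i)$. Choose $B,C$ so that

$$
CA^mB=\sum_iv_i(1-\lambda_i^2)\lambda_i^m\,\xi_i\zeta_i^\top .
$$

Then $\Gamma=\sum_iv_i(\ell_i\otimes\xi_i)(\ell_i\otimes\zeta_i)^\top$, where $\ell_i=\sqrt{1-\lambda_i^2}\,(\lambda_i^m)_{m\ge0}$ has unit norm. For $i\ne j$, we have $0\le\ell_i^\top\ell_j\le2\eta^{|i-j|/2}$. The Gram matrices of both families therefore tend to $I$ as $\eta\to0$, which gives the first claim.

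For fixed $m$, $CA^mB\to0$. Since $(1-\lambda_i^2)/(1-\lambda_i^N)\to2/N$, each of the $ab$ blocks of $H$ in (8) tends to $(2/N)\sum_iv_i\xi_i\zeta_i^\top$. ∎

### B. The half-period threshold

**Theorem 1.** *For every system and every $k\ge0$,*

$$
\sum_{i>k}s_i\le\sqrt{\lceil2a/N\rceil\,\lceil2b/N\rceil}\ \sum_{i>k}\sigma_i\le2\sum_{i>k}\sigma_i .
$$

*In particular, if $\max(a,b)\le N/2$, then*

$$
\sum_{i>k}s_i\le\sum_{i>k}\sigma_i\qquad\text{for all }k\ge0 .
\tag{9}
$$

*Conversely, for any admissible $N,P,q,r$ with $\max(a,b)>N/2$, some system with a finite impulse response and order at most $N+1$ violates (9).*

*Proof.* The upper bounds follow from part 1 of Lemma 1 with $X=X'$.

For the converse, assume $b>N/2$. The other case follows by transposing the triple in (8). Let $k=\lfloor N/2\rfloor$ and $c=N-1-k$, so that $0\le c\le k\le b-1$. For small $\eta>0$, define

$$
\varepsilon_j=\eta^{1-2^{-j}}\ \ (0\le j\le c),\qquad
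\varepsilon_j=2\ \ (c<j<N),\qquad
\delta=\eta^{1-2^{-c-1}} .
$$

Then $\varepsilon_0=1$, $\delta/\eta\to\infty$ as $\eta\to0$, and

$$
\varepsilon_{j+1}^2=\eta\,\varepsilon_j\ \ (j<c),\qquad \delta^2=\eta\,\varepsilon_c .
\tag{10}
$$

Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Define

$$
Ae_c=\delta e_{c+1},\qquad Ae_N=0,\qquad Ae_j=e_{j+1}\ \text{otherwise},\qquad B=[e_0\ \ e_{c+1}].
$$

Let $C$ have the rows $\varepsilon_je_j^\top$ for $0\le j<N$, and the row $(e_0+e_N)^\top$.

Every $e_j$ is a column of $[B\ AB\ \cdots\ A^kB]$, and $(I-A^N)^{-1}=I+\delta e_Ne_0^\top$. Up to permutations, $H$ therefore contains the submatrix

$$
C(I+\delta e_Ne_0^\top)\ \cong\ \begin{bmatrix}1&0\\1+\delta&1\end{bmatrix}\oplus\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_{N-1}).
$$

For small $\eta$, the $2\times2$ block has norm less than $2$. The $k$ largest singular values of this submatrix are then the $k$ entries equal to $2$. Hence

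$$
T_k(H)\ge\sqrt{4+(1+\delta)^2}+\sum_{j=1}^c\varepsilon_j\ \ge\ \sqrt5+\frac{\delta}{\sqrt5}+\sum_{j=1}^c\varepsilon_j .
\tag{11}
$$

The controllability Gramian $W_c$ is diagonal, with entries $1$ for $j\le c$ and $1+\delta^2$ for $j>c$. The observability Gramian $W_o$ is diagonal except for $(W_o)_{0N}=(W_o)_{N0}=1$. By (10),

$$
(W_o)_{00}=2+O(\eta),\qquad (W_o)_{NN}=1,\qquad (W_o)_{jj}=\varepsilon_j^2+O(\eta\varepsilon_j)\ \ (1\le j\le c).
$$

The Hankel singular values are the square roots of the eigenvalues of $W_c^{1/2}W_oW_c^{1/2}$. The block of this matrix on the indices $0,N$ is $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]+O(\eta)$, and contributes two values with sum $\sqrt5+O(\eta)$. Each index $1\le j\le c$ contributes $\varepsilon_j+O(\eta)$. Only $k$ indices remain, so

$$
T_k(\Gamma)\le\sqrt5+\sum_{j=1}^c\varepsilon_j+O(\eta).
$$

Since $\delta/\eta\to\infty$, comparison with (11) gives $T_k(H)>T_k(\Gamma)$ for small $\eta$. ∎

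**Remark 1.** One might expect the threshold to be $a+b\le N$. This condition does suffice for $k=0$, because $H=\sum_\nu E_{\nu a}\Gamma F_{\nu(N-a)}^*$ is then a sum of submatrices with disjoint rows and disjoint columns. Theorem 1 shows that it does not suffice for all tails, even when $q=1$.

### C. Short windows

Individual singular values can increase under aliasing. For short windows, the increase is controlled by the subsequent Hankel singular values alone.

**Theorem 2.** *Let $N\ge4\max(a,b)-2$ and $\theta=(a+b)/N$. Then, for every system and all $0\le k<l$,*

$$
\sum_{i=k+1}^ls_i\le\sum_{i=k+1}^l\sigma_i+\theta\sum_{i>l}\sigma_i .
\tag{12}
$$

*In particular, a system of finite order $n$ satisfies*

$$
s_i\le\big(1+\theta(n-i)\big)\,\sigma_i,\qquad i=1,\dots,n .
\tag{13}
$$

*If $a=b$, then for no pair $k<l$ can $\theta$ be replaced in (12) by a smaller constant.*

*Proof.* For $X=X''$, we have $\mu_a\le2a/N\le1$ and $\mu_b\le2b/N\le1$. Every $i<\max(a,b)$ satisfies $i\le(N-2)/4$, so $w_i=0$. Part 2 of Lemma 1 gives (12), and the case $l=k+1$ gives (13).

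Let $a=b$ and $m\ge l-k$. Apply Lemma 3 with $n=k+m$. For $i\le k$, take $v_i=m$ and $\xi_i=\zeta_i=e_i$. For $i>k$, take $v_i=1$ and $\xi_i=\zeta_i=e_{k+1}$. In the limit, $s_{k+1}=\theta m$. If (12) holds with a constant $\theta'$, then

$$
\theta m\le(l-k)+\theta'(m-l+k).
$$

Letting $m\to\infty$ gives $\theta'\ge\theta$. ∎

### D. Windows of exactly half the input period

At the threshold, the relation between the two spectra can be described completely. The first part of the next theorem is a multivariable counterpart of the formula that expresses the static gain of a scalar continuous-time system through signed Hankel singular values [15]. Its proof uses the elimination step of singular perturbation approximation [16].

**Theorem 3.** *Let $N$ be even and $q=r=NP/2$.*

1) *For every real system of finite order $n$, there are real unit vectors $\xi_i,\zeta_i$ such that*

$$
H=\sum_{i=1}^n\sigma_i\,\xi_i\zeta_i^\top .
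\tag{14}
$$

2) *Let $\sigma_1\ge\cdots\ge\sigma_n>0$ and $s_1\ge\cdots\ge s_n\ge0$ be given. The pair $(\sigma,s)$ is a limit of pairs of true and aliased singular values of real systems of order $n$ if and only if (9) holds and*

$$
\sigma_1-\sum_{i>1}\sigma_i\ \le\ s_1-\sum_{i>1}s_i .
\tag{15}
$$

*Proof.* *Part 1.* By (1), $\Gamma=[\Gamma_{(i+j)N/2}]_{i,j\ge0}$ is the Hankel operator of a stable LTI system of order $n$. Take a real balanced realization [14]. With $\Sigma=\operatorname{diag}(\sigma_i)$, this means

$$
\Gamma_{jN/2}=CA^jB,\qquad \Sigma-A\Sigma A^\top=BB^\top,\qquad \Sigma-A^\top\Sigma A=C^\top C .
$$

Let $K=(I-A)(I+A)^{-1}$, $\tilde B=(I+A)^{-1}B$, and $\tilde C=C(I+A)^{-1}$. Then $H=C(I-A^2)^{-1}B=\tilde CK^{-1}\tilde B$, and

$$
K\Sigma+\Sigma K^\top=2\tilde B\tilde B^\top,\qquad K^\top\Sigma+\Sigma K=2\tilde C^\top\tilde C .
\tag{16}
$$

We show by induction on $n$ that $\tilde CK^{-1}\tilde B$ has the form (14) whenever $K$ is invertible and (16) holds with a positive diagonal $\Sigma$. The case $n=0$ is trivial. The diagonal entries of (16) give

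$$
\sigma_iK_{ii}=\|\tilde B^\top e_i\|^2=\|\tilde Ce_i\|^2 .
\tag{17}
$$

Suppose that some $K_{ii}$ is nonzero, and permute this index to the first position. Partition $K$ after its first row and column, and let

$$
K'=K_{22}-\frac{K_{21}K_{12}}{K_{11}},\qquad
W=\begin{bmatrix}-K_{21}/K_{11}&I\end{bmatrix},\qquad
V=\begin{bmatrix}-K_{12}/K_{11}\\ I\end{bmatrix}.
$$

The Schur complement $K'$ is invertible, and

$$
\tilde CK^{-1}\tilde B=\frac{\tilde Ce_1e_1^\top\tilde B}{K_{11}}+(\tilde CV)K'^{-1}(W\tilde B).
$$

By (17), the first term has rank one and norm $\Sigma_{11}$. We also have $WK=[0\ \ K']$ and $KV=[0\ \ K'^\top]^\top$. Apply the congruence $W(\cdot)W^\top$ to the first equation in (16), and $V^\top(\cdot)V$ to the second. This shows that $(K',W\tilde B,\tilde CV)$ satisfies (16) with the remaining entries of $\Sigma$, so the induction hypothesis applies.

If all $K_{ii}$ vanish, then $\tilde B=0$ and $\tilde C=0$. Now (16) gives $(\sigma_i^2-\sigma_j^2)K_{ij}=0$. Thus $K$ is block diagonal, with one skew-symmetric block for each distinct value of $\sigma_i$. Since $K$ is invertible, each value has even multiplicity. The zero matrix is then of the form (14), with terms that cancel in pairs.

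*Part 2, necessity.* Both conditions are preserved under limits, and (9) follows from Theorem 1. Mirsky's inequality [13] states that $\sum_i|s_i(M)-s_i(M')|\le\|M-M'\|_*$. Applied to $H$ and the first term of (14), it gives

$$
|s_1-\sigma_1|+\sum_{i>1}s_i\le\sum_{i>1}\sigma_i ,
$$

which implies (15).

*Part 2, sufficiency.* Call $v\in[0,\infty)^n$ feasible if $\operatorname{diag}(s)=\sum_iv_i\xi_i\zeta_i^\top$ for some unit vectors in $\mathbb R^n$. Here $2\sqrt{ab}/N=1$, so by Lemma 3 it suffices to show that $\sigma$ is feasible. Every permutation of $s$ is feasible. For $n=1$ the conditions give $\sigma=s$, so let $n\ge2$.

Consider $v_1\xi_1\zeta_1^\top+v_2\xi_2\zeta_2^\top$, with angles $\alpha=\angle(\xi_1,\xi_2)$ and $\beta=\angle(\zeta_1,\zeta_2)$ in $[0,\pi]$. Its two leading singular values $t_1\ge t_2$ satisfy

$$
t_1^2+t_2^2=v_1^2+v_2^2+2v_1v_2\cos\alpha\cos\beta,\qquad t_1t_2=v_1v_2\sin\alpha\sin\beta .
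$$

Hence $(t_1\pm t_2)^2=v_1^2+v_2^2+2v_1v_2\cos(\alpha\mp\beta)$. Any values $0\le\alpha-\beta\le\alpha+\beta\le\pi$ can be prescribed. By orthogonal equivalence, an $n\times n$ matrix of rank at most two is such a sum exactly when

$$
|v_1-v_2|\le t_1-t_2,\qquad t_1+t_2\le v_1+v_2 .
$$

Feasibility is therefore preserved when two entries of $v$ are replaced by two with no smaller sum and no larger absolute difference. In particular, two entries may be moved towards each other at constant sum, or both increased by the same amount. Finitely many moves of the first kind reach any convex combination of permutations of $s$ [13, Ch. II]. Thus every point of the polyhedron

$$
\mathcal P=\operatorname{conv}\{\text{permutations of }s\}+\operatorname{cone}\{e_i+e_j:\ i\ne j\}
$$

is feasible.

Suppose that $\sigma\notin\mathcal P$. By separation, there is a vector $f$ with $f_i+f_j\ge0$ for $i\ne j$, and with $f^\top\sigma<f^\top s'$ for all permutations $s'$ of $s$. Sorting $f$ in increasing order preserves these properties, since it cannot increase $f^\top\sigma$. Then

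$$
f=\frac{f_1+f_2}{2}\,\chi_0+\frac{f_2-f_1}{2}\,(-1,1,\dots,1)^\top+\sum_{k=2}^{n-1}(f_{k+1}-f_k)\,\chi_k ,
$$

where $\chi_k$ is the indicator vector of the indices greater than $k$. All coefficients are nonnegative, so (9) and (15) give $f^\top\sigma\ge f^\top s$. This is a contradiction. ∎

**Remark 2.** Inequality (15) is a lower bound on $s_1$. With these windows, a Hankel singular value that exceeds the sum of all others cannot be hidden by aliasing. For a first-order system, $s_1=\sigma_1$ regardless of the pole.

## V. Order Selection & Consistency Analysis

The evenly spread weights also control the aliasing error itself, for all admissible windows.

**Theorem 4.** *For every system and every $k\ge0$,*

$$
T_k(H-\Gamma_0)\le\frac{2\sqrt{ab}}{N}\,T_k(\Gamma).
\tag{18}
$$

*The constant is optimal for every $k$ and all admissible $N,P,q,r$. Moreover, for a fixed system and with $H$ padded by zeros, $\|H-\Gamma\|_*\to0$ along every admissible sequence with $q,r\to\infty$.*

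*Proof.* Part 1 of Lemma 1 with $X=X''$ gives (18). Equality is approached by the systems of Lemma 3 with $n=k+1$ and $\xi_i=\zeta_i=e_i$.

Let $c=\lfloor N/4\rfloor$, and obtain $\Gamma^{(c)}$ by deleting the first $cP$ block rows and columns of $\Gamma$. This is the Hankel operator of the response $g^t_{\rho+2cP}$. The first $c$ rows and columns of $X''$ vanish. Applying Lemma 1 to $\Gamma^{(c)}$ with the weights $X''_{i+c,j+c}$, and using $a,b\le N$, gives

$$
\|H-\Gamma\|_*\le\|\Gamma_0-\Gamma\|_*+2\|\Gamma^{(c)}\|_* .
$$

Admissibility forces $N\to\infty$. Both terms on the right tend to zero because $\Gamma$ is nuclear. ∎

Now let $\hat H$ be an estimate of $H$, such as the one in [2], and suppose that a bound $\|\hat H-H\|\le\epsilon$ is available. The following rule uses no prior information on the decay of the impulse response.

> **Algorithm 1.** Order selection at tag time $\tau$ with tolerance $\kappa>0$
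>
> 1. Choose $q,r\le\lfloor N/2\rfloor P$ and form $\hat H$.
> 2. Compute $\check s_i=(s_i(\hat H)-\epsilon)_+$.
> 3. Return $\hat n=\min\{k:\ \sum_{i>k}\check s_i\le\kappa\}$.

**Corollary 1.** *Let $N\ge2$, $\|\hat H-H\|\le\epsilon$, and $n_\kappa=\min\{k:\sum_{i>k}\sigma_i\le\kappa\}$. Algorithm 1 has the following properties.*

1) *$\hat n\le n_\kappa$. For a fixed system, $\hat n=n_\kappa$ eventually as $q,r\to\infty$ and $\epsilon\to0$.*

2) *Suppose that the system $G$ has order at most $\bar n$. Every stable model $\tilde G$ with at most $k<\bar n$ states at time $\tau$ satisfies*

$$
\|G-\tilde G\|_{\ell_2\to\ell_2}\ \ge\ \max_{k<l\le\bar n}\ \frac{\check s_{k+1}+\cdots+\check s_l}{l-k+\theta(\bar n-l)},
$$

*where $\theta=(a+b)/N$ if $N\ge4\max(a,b)-2$, and $\theta=1$ otherwise.*

*Proof.* Weyl's inequality gives $s_i-2\epsilon\le\check s_i\le s_i$, so $\hat n\le n_\kappa$ by (9). In the stated limit, $\check s_i\to\sigma_i$ for each $i$ by Theorem 4. For each $k<n_\kappa$, some finite part of $\sum_{i>k}\sigma_i$ exceeds $\kappa$. The corresponding sum of the $\check s_i$ eventually exceeds $\kappa$ as well, which proves part 1.

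The Hankel operator $\tilde\Gamma$ of the model has rank at most $k$. Hence $\|G-\tilde G\|_{\ell_2\to\ell_2}\ge\|\Gamma-\tilde\Gamma\|\ge\sigma_{k+1}$. By (9) or (12),

$$
\check s_{k+1}+\cdots+\check s_l\le\big(l-k+\theta(\bar n-l)\big)\sigma_{k+1},
$$

which proves part 2. ∎

## VI. Examples

The following examples are evaluated from closed-form expressions.

*Example 1: a singular value that increases.* Let $P=q=r=1$, $N\ge2$, and $v_1\ge v_2>0$. Consider

$$
G(z)=\frac{v_1}{z}+\frac{v_2(1-\lambda^2)}{z-\lambda}.
$$

As $\lambda\uparrow1$, the Hankel singular values tend to $(v_1,v_2)$, while $H\to v_1+(2/N)v_2$. Thus $s_1\le\sigma_1$ can fail for every $N\ge2$, and (12) with $k=0$, $l=1$ is attained in the limit.

*Example 2: relative and additive bounds.* Let $N=50$ and $a=b=5$, so that $\theta=0.2$. Take any third-order system with $\sigma=(1,10^{-3},10^{-6})$. Weyl's inequality combined with (18) only bounds $s_2$ and $s_3$ by about $0.2$. Theorem 2 gives $s_2\le1.0002\times10^{-3}$ and $s_3\le10^{-6}$, for every period and all stable pole locations.

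*Example 3: beyond the threshold.* Let $P=1$, $N=3$, $q=1$, and $r=2$. Use the system in the proof of Theorem 1, with the values $\varepsilon_1=10^{-3}$ and $\delta=10^{-4}$. Writing $d=\varepsilon_1^2+5\delta^2$, we obtain

$$
\begin{aligned}
T_1(H)&=\sqrt{4+(1+\delta)^2}+\varepsilon_1\approx2.237113,\\
T_1(\Gamma)&=\sqrt{1+\big(\sqrt{1+\delta^2}+\sqrt{1+d}\big)^2}+\sqrt d\approx2.237093 .
\end{aligned}
$$

So (9) fails although $q+r=NP$.

## VII. Conclusions

The rank bound for the time-aliased Hankel matrix extends to its whole singular value sequence, with constants that involve neither the poles nor the Hankel singular values at other tag times. Tail sums are nonincreasing under aliasing for all systems exactly when $q,r\le\lfloor N/2\rfloor P$. This gives a rule for sizing the matrix under which aliasing cannot inflate the order selected by Algorithm 1.

Three questions are left open. The best constant in (12) is not determined for $a\ne b$, or for $2a<N<4a-2$ with equal windows. Beyond the half-period threshold, the best constant for the tail sums is shown only to exceed $1$ and to obey the bound in Theorem 1. Finally, the counterexample is multivariable, so (9) may hold for a wider range of windows for single-input single-output LTI systems.
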